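# Exact Open-Loop Dynamic Routing in Single-Destination Networks with $K$ Priority Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum weighted delay routing in a single-destination network with $n$ storage nodes, zero transit times, unlimited buffers, and constant capacities and inputs. Shats and Segall showed that, with unity weightings and no inputs, a finite series of linear programs gives an optimal control, and that $n$ intervals of constant control suffice.

We allow positive weightings that take $K$ distinct values, and inputs that do not saturate any cut. For every fixed $K$:

(a) the worst-case number of intervals needed by an optimal control is $\Theta(n^{\lfloor K/2\rfloor+1})$;

(b) for rational data, an exactly optimal control with the fewest intervals is found in polynomial time by a series of linear programs.

When $K$ is unrestricted, the worst-case number of intervals is $2^{\Theta(n)}$.

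## Glossary of Notations

- $\bar N=\{1,\dots,n\}$: the nodes other than the destination $d$
- $\beta_1>\dots>\beta_K>0$: the distinct weightings; a node with weighting $\beta_k$ has *class* $k$
- $n_k$: the number of nodes of class $k$
- $P_k=\prod_{j\le k}(1+n_j)$, $\ Q_k=\prod_{j\ge k}(1+n_j)$, $\ P=P_K$; empty products equal 1
- $X_0$: the total initial contents of the network

# Chapter 1. Introduction

## 1.1 Basic Concepts

In Segall's model [G6], the state of a data network is its vector of queue lengths, and the controls are the link flows. Moss and Segall [G4] studied optimal feedback for this model.

Shats and Segall [G7] treated the open-loop problem for one destination and unity weightings. They proved that the optimal trajectory minimizes the total contents at every instant (their Theorem 4.2). From this they derived a finitely convergent series of linear programs (their Theorem 4.7), and they showed that $n$ intervals suffice (their Lemma 5.1). They left inputs and priorities for further work.

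Later algorithms for equal weightings are polynomial. Hajek and Ogier [G3] use $O(n)$ maximum flow computations, Fleischer [G1] uses parametric maximum flow, and Ogier [G5] allows piecewise constant capacities. All of these rest on optimality at every instant, which fails as soon as two weightings differ (Example 2.1).

With general weightings the problem is a separated continuous linear program. For such programs Pullan [A2, A3] established strong duality and the existence of optimal controls with finitely many switches. Luo and Bertsimas [A1] gave a convergent algorithm, and Weiss [A4] a finite simplex-type algorithm; neither has a polynomial time bound. Fleischer and Sethuraman [G2] obtain cost $(1+\epsilon)\mathrm{OPT}+\delta$ in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. They point out that an exact solution of polynomial size is not known to exist. We know of no earlier polynomial bound on the number of switches, and no earlier exact polynomial algorithm, even for general single-destination networks with two weightings.

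## 1.2 The Dynamic Model

Each link $(i,k)$ has $i\in\bar N$, $k\in\bar N\cup\{d\}$ and capacity $C_{ik}\ge0$. Node $i\in\bar N$ has a constant input $a_i\ge0$ and a weighting $\alpha_i>0$. A control is a measurable function $u$ with $0\le u_{ik}(t)\le C_{ik}$. It determines the state through

$$\dot x_i=a_i+\sum_k u_{ki}-\sum_k u_{ik},\qquad\text{that is,}\qquad \dot x=a+Bu,$$

starting from a given $x_0\ge0$, $x_0\ne0$. For $S\subseteq\bar N$ put

$$\kappa(S)=\sum_{i\in S,\ k\notin S}C_{ik}-\sum_{i\in S}a_i .$$

Throughout we assume that

$$\kappa_0:=\min_{S\ne\emptyset}\kappa(S)>0. \tag{1.1}$$

Without inputs, this says only that every node can reach $d$.

## 1.3 Research Overview

### 1.3.1 Objective and Approach

Our aim is to determine how the number of priority levels governs the size of an exact solution, and to compute that solution.

We work with the costates. The costate of node $i$ cannot fall faster than $\alpha_i$, so it crosses any steeper line only once. These crossings generate a limited family of lines, and every costate can be moved onto that family without loss. This count starts from the largest weighting. A second count starts from the smallest weighting. The two meet in the middle, which explains the exponent $\lfloor K/2\rfloor+1$.

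### 1.3.2 Synopsis

Chapter 2 sets up the costates. Chapter 3 bounds the number of switches, and Chapter 4 gives the algorithm. Chapter 5 constructs networks that match the bound.

### 1.3.3 Contributions

In the model of Section 1.2 we prove the following.

(a) For each $c\in\{1,\dots,K\}$, some optimal control has at most $n(P_{c-1}+2Q_{c+1}-2)$ intervals (Theorem 3.3). For $K=1$ this is the bound $n$ of [G7]. For fixed $K$ it gives $O(n^{\lfloor K/2\rfloor+1})$, whatever the numerical data.

(b) For rational data, an optimal control with the fewest intervals can be computed in time polynomial in the input length and in $P\le(1+n/K)^K$ (Theorem 4.1). This extends Theorem 4.7 of [G7] to arbitrary positive weightings and constant inputs, and the time is polynomial for every fixed $K$.

(c) The exponent in (a) is best possible for every $K$, even without inputs and with data of polynomial length (Theorem 5.1 and Conclusion 5.1).

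# Chapter 2. The Optimal Control Problem and its Costates

## 2.1 The Optimal Control Problem

**Problem 2.1.** Among the controls for which $x(t)\ge0$ for all $t$ and $x(t)=0$ for all large $t$, minimize

$$J=\int_0^\infty\alpha^Tx(t)\,dt .$$

Let $t_f$ be the time from which $x$ stays at zero. A solution *has $f$ intervals*, or $f-1$ *switches*, if $[0,t_f)$ splits into $f$ maximal intervals on which $u$ is constant.

Replacing $u$ by its mean on a bounded interval replaces $x$ by its chord there, and so preserves feasibility. We call this *averaging*; it is Theorem 4.1 of [G7].

## 2.2 Optimality Conditions

For $p\in\mathbb R^n$, with $p_d=0$, let

$$\phi(p)=\max_{0\le u\le C}\,[-p^T(a+Bu)]=\sum_{(i,k)}C_{ik}(p_i-p_k)^+-a^Tp .$$

The function $\phi$ is convex. It is linear on each set where the weak order of $p_1,\dots,p_n,p_d$ is fixed. For $p\ge0$,

$$\phi(p)=\int_0^\infty\kappa(\{i:p_i>\theta\})\,d\theta\ \ge\ \kappa_0\|p\|_\infty . \tag{2.1}$$

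Since $\kappa$ is submodular, $\phi(p\vee p')+\phi(p\wedge p')\le\phi(p)+\phi(p')$ for $p,p'\ge0$. Here $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Definition 2.1.** A *costate* is a right-continuous integrable function $\lambda:[0,\infty)\to\mathbb R^n_+$ such that each $\lambda_i(t)+\alpha_it$ is nondecreasing. We put $\lambda_d=0$ and

$$D(\lambda)=x_0^T\lambda(0)-\int_0^\infty\phi(\lambda(t))\,dt,\qquad D^*=\sup_\lambda D(\lambda).$$

This is a form of Pullan's dual problem [A3]. We prove the duality facts that we need.

**Proposition 2.1.** Every feasible solution and every costate satisfy $J\ge D(\lambda)$. Equality holds if and only if both of the following hold.

- **(C1)** For almost all $t$, $u_{ik}=C_{ik}$ when $\lambda_i>\lambda_k$, and $u_{ik}=0$ when $\lambda_i<\lambda_k$.
- **(C2)** $x_i$ vanishes on the support of the measure $d(\lambda_i+\alpha_it)$.

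*Proof.* Integration by parts gives

$$J-D(\lambda)=\int_0^\infty[\phi(\lambda)+\lambda^T\dot x]\,dt+\sum_i\int_{(0,\infty)}x_i\,d(\lambda_i+\alpha_it). \tag{2.2}$$

Both terms are nonnegative. The first vanishes exactly under (C1), and the second exactly under (C2). □ Proposition 2.1

**Example 2.1.** Take $n=2$, $a=0$, $\alpha=(2,1)$, $x_0=(3,2)$, and links $(1,2),(1,d),(2,d)$ of capacity 1. Saturate them until times $1,2,3$ respectively. The costate $\lambda=((4-2t)^+,(3-t)^+)$ satisfies (C1) and (C2), so this control is optimal.

It has three intervals, and no node empties at its first switch. At $t=3/2$ it gives $\alpha^Tx=5/2$, whereas keeping $(1,2)$ saturated would give 2. Thus the optimal trajectory is not optimal at every instant. □ Example 2.1

**Proposition 2.2.** The supremum $D^*$ is attained. Among the maximizers there is one, denoted $\lambda^*$, that minimizes $\int\sum_i\lambda_i\,dt$. It satisfies $\|\lambda^*(t)\|_\infty\le2\beta_1X_0/\kappa_0$ for all $t$.

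*Proof.* Let $\Lambda=\sup_t\|\lambda(t)\|_\infty$. No component falls faster than $\beta_1$, so $\int\|\lambda\|_\infty\,dt\ge\Lambda^2/(2\beta_1)$. If $D(\lambda)\ge D(0)=0$, then (2.1) gives

$$\kappa_0\Lambda^2/(2\beta_1)\le\int\phi(\lambda)\,dt\le X_0\Lambda .$$

This proves the bound, and it also bounds $\int\|\lambda\|_\infty\,dt$.

By Helly's selection theorem, every sequence of such costates has a pointwise convergent subsequence. Making the limit right-continuous changes countably many values and cannot lower its value at 0. Fatou's lemma now gives both existence statements. □ Proposition 2.2

We shall often use the following consequence: *a maximizer of $D$ that is at most $\lambda^*$ almost everywhere equals $\lambda^*$.*

## 2.3 A Static Problem

The next lemma uses the standard threshold argument for submodular functions [B3, B4].

**Lemma 2.1.** Let $0\le l\le v$, where $l$ is finite and $v$ may have infinite entries. Then $\phi$ has a componentwise least minimizer $\pi(l,v)$ on the box $l\le p\le v$. Moreover:

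(a) $\pi$ is nondecreasing in $(l,v)$ and continuous in the finite entries.

(b) Each $\pi_i$ equals 0 or a finite entry of $l$ or $v$. Which one it equals depends only on the weak order of 0 and these entries.

*Proof.* For $A\subseteq A'\subseteq\bar N$, submodularity implies that $\kappa$ has a smallest minimizer $S(A,A')$ among the sets between $A$ and $A'$.

This set is monotone in $(A,A')$. Indeed, let $S$ belong to one pair and $\tilde S$ to a larger pair. Then $S\cup\tilde S$ is admissible for the larger pair, so $\kappa(S\cup\tilde S)\ge\kappa(\tilde S)$. Hence $\kappa(S\cap\tilde S)\le\kappa(S)$. Since $S\cap\tilde S$ is admissible for the smaller pair, $S\subseteq\tilde S$.

For $\theta\ge0$ put $S_\theta=S(\{l>\theta\},\{v>\theta\})$. These sets shrink as $\theta$ grows, change only at entries of $l$ and $v$, and are empty for $\theta\ge\max_i l_i$. Let $\pi_i$ be the length of $\{\theta:i\in S_\theta\}$.

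Then $\pi$ lies in the box, and by (2.1) it minimizes $\phi$ there. Any other minimizer $p$ has $\{p>\theta\}\supseteq S_\theta$ for almost all $\theta$, so $p\ge\pi$. Properties (a) and (b) follow from the formula for $\pi_i$. □ Lemma 2.1

# Chapter 3. The Number of Switches

## 3.1 Compression of a Costate

A *line of class $k$* is an affine function of $t$ with slope $-\beta_k$.

**Definition 3.1.** Given a costate $\lambda$, process the classes in the order $k=1,\dots,K$. Each node $i$ of class $k$ receives the following *marks* $(s,\ell)$, each consisting of a time and a line of class $k$.

1. One mark has $s=0$ and $\ell(0)=\lambda_i(0)$.
2. Each line $\ell'$ already constructed in a class $j<k$ gives one mark. Its time $s$ is the first $t\ge0$ with $\lambda_i(t)\ge\ell'(t)$, and its line satisfies $\ell(s)=\ell'(s)$.

Let $G(\lambda)$ consist of the times of all marks and the positive zeros of all their lines. □ Definition 3.1

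The time in item 2 exists because $\lambda_i-\ell'$ is right-continuous, strictly increasing and unbounded. Counting with multiplicity, class $k$ contributes $n_kP_{k-1}$ lines. Hence there are $P_k-1$ lines of class at most $k$, and $|G(\lambda)|\le2P$.

**Theorem 3.1.** For every costate $\lambda$ there is a costate $\mu$ with the following properties.

(a) $D(\mu)\ge D(\lambda)$. If equality holds, then $\mu\le\lambda$ almost everywhere.

(b) If $g<g'$ are consecutive in $G(\lambda)$, then on $[g,g')$ each $\mu_i$ is zero or one of the constructed lines, and $\phi(\mu(t))$ is affine. From $\max G(\lambda)$ on, $\mu=0$.

*Proof.* Let $(s,\ell)$ be a mark of $i$. Since $\lambda_i-\ell$ is nondecreasing, $\lambda_i\le\ell$ on $[0,s)$ and $\lambda_i\ge\ell$ on $[s,\infty)$. Taking marks of $i$ only, define

$$l_i(t)=\max\big(\{0\}\cup\{\ell(t):s\le t\}\big),\qquad v_i(t)=\min\{\ell(t):s>t\},$$

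with $\min\emptyset=\infty$. Then $l\le\lambda\le v$. Put

$$\mu(t)=\pi(l(t),v(t)).$$

We have $\phi(\mu(t))\le\phi(\lambda(t))$ for all $t$, and $\mu(0)\ge l(0)\ge\lambda(0)$. Together with the fact that $\pi$ is the least minimizer, this gives (a), provided $\mu$ is a costate.

Let $\ell'$ be a constructed line of smaller class than node $i$, and let $(s,\ell)$ be the mark it gives to $i$. Since $\ell'$ is steeper than $\ell$,

$$\ell'(t)>\ell(t)\ge v_i(t)\quad(t<s),\qquad\quad \ell'(t)<\ell(t)\le l_i(t)\quad(t>s). \tag{3.1}$$

Fix consecutive $g<g'$ in $G(\lambda)$. On $[g,g')$ each finite bound $l_i$ or $v_i$ is zero or a single line. On $(g,g')$ the weak order of the bounds and 0 is constant, for three reasons:

- lines of the same class are parallel;
- bounds given by lines of different classes do not meet, by (3.1);
- no line has a zero in $(g,g')$.

By Lemma 2.1, each $\mu_i$ coincides on $[g,g')$ with zero or with one fixed bound. The order of the components is constant on $(g,g')$, so $\phi(\mu)$ is affine. By (3.1), the line followed by $\mu_i$ cannot be of smaller class than $i$. Thus $\dot\mu_i\ge-\alpha_i$.

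At a point of $G(\lambda)$, the bounds $l$ and $v$ can only jump upward. By Lemma 2.1(a), the same is true of $\mu$. From $\max G(\lambda)$ on we have $l=0$, so $\mu=0$. Hence $\mu$ is a costate and (b) holds. □ Theorem 3.1

## 3.2 Structure of the Optimal Solution

Applied to $\lambda^*$, Theorem 3.1 gives $\mu=\lambda^*$. Therefore $\lambda^*$ is piecewise affine, and it follows its own constructed lines or zero.

**Lemma 3.1.**

(a) $\lambda^*$ is nonincreasing and continuous.

(b) Consider an open interval on which $\lambda^*$ is affine and the weak order of $\lambda^*_1,\dots,\lambda^*_n,\lambda^*_d$ is constant. If $\lambda_i^*>0$ there, then some node $w$ satisfies $\lambda_w^*=\lambda_i^*$ and $\dot\lambda_i^*=-\alpha_w$ on that interval.

*Proof.* Write $\lambda=\lambda^*$.

(a) Its first affine part has nonpositive slopes, so $\lambda(s)\le\lambda(0)$ for all small $s>0$. For such $s$ define

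$$\lambda'(t)=\lambda(t)\vee\lambda(t+s),\qquad \lambda''(t)=\begin{cases}\lambda(t),&t<s,\\ \lambda(t)\wedge\lambda(t-s),&t\ge s.\end{cases}$$

Since $\lambda''(s)=\lambda(s)$, both functions are costates. Both start at $\lambda(0)$. Submodularity gives

$$\int\phi(\lambda')\,dt+\int\phi(\lambda'')\,dt\le2\int\phi(\lambda)\,dt ,$$

so both maximize $D$. As $\lambda''\le\lambda$, we get $\lambda''=\lambda$. Thus $\lambda(t)\le\lambda(t-s)$ for all small $s$ and all $t\ge s$, and $\lambda$ is nonincreasing. Its components fall no faster than $\beta_1$, so it is continuous.

(b) Let $S$ be the set of nodes whose costate equals $\lambda_i$ on the interval. Suppose that $\dot\lambda_i>-\alpha_w$ for all $w\in S$. Add to all components in $S$ the same multiple $\eta$ of a tent function supported inside the interval.

For small $|\eta|$ the result is a costate with the same order. Thus $D$ is affine in $\eta$, and by optimality it is constant. Taking $\eta<0$ contradicts the choice of $\lambda^*$. □ Lemma 3.1

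Consequently $\lambda_i^*$ falls at rate at least $\beta_K$ until some time $T_i$, and is zero afterwards. By Proposition 2.2,

$$t^*:=\max_iT_i\le\frac{2\beta_1X_0}{\beta_K\kappa_0}. \tag{3.2}$$

Call $t>0$ an *event* if it has no neighbourhood of the kind described in Lemma 3.1(b). There are finitely many events. Put

$$h(t)=\phi(\lambda^*(t)).$$

This function is continuous, piecewise affine, and positive exactly on $[0,t^*)$. Its *kinks* are the times $t>0$ at which its slope changes. They include $t^*$, and each of them is an event.

**Theorem 3.2.** Problem 2.1 has a piecewise constant optimal control, and its optimal value is $D^*$. Every such control satisfies $\alpha^Tx(t)=h(t)$ for all $t$. The function $h$ is convex, and the least number $f^*$ of intervals of an optimal control equals the number of kinks of $h$.

*Proof.* Fix $T>t^*$. Let $u$ range over all controls on $[0,T]$, without state constraints. These form a weak* compact convex set. Let $\nu$ range over the Lipschitz functions $[0,T]\to\mathbb R^n$ with $\dot\nu\ge-\alpha$ and $\nu(T)=0$. Put

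$$F(u,\nu)=x_0^T\nu(0)+\int_0^T\nu^T(a+Bu)\,dt=-\int_0^T\dot\nu^Tx\,dt .$$

The supremum over $\nu$ is $\int_0^T\alpha^Tx\,dt$ if $x\ge0$, and $+\infty$ otherwise.

The minimum over $u$ is $x_0^T\nu(0)-\int_0^T\phi(\nu)\,dt$. Since $\phi(\nu^+)\le\phi(\nu)$, this is at most $D(\nu^+)\le D^*$, where $\nu^+$ is extended by zero. It equals $D^*$ for $\nu=\lambda^*$.

The function $F$ is affine in each argument and continuous in $u$, and $u$ ranges over a compact convex set. Under these conditions Fan's minimax theorem [B1] gives $\min_u\sup_\nu F=\sup_\nu\min_uF$. So some control has $x\ge0$ on $[0,T]$ and cost $D^*$ there.

Identity (2.2), taken on $[0,T]$, shows that this control satisfies (C1) and (C2) with $\lambda^*$. In particular $x=0$ on $[t^*,T]$. After $t^*$, use the mean of $u$ over $[t^*,T]$; this keeps $x$ at zero forever.

Now average $u$ between consecutive points of $\{0\}\cup\{\text{events}\}$. Condition (C1) persists because the order is constant on each such interval. Condition (C2) persists because on each such interval either $\dot\lambda_i^*=-\alpha_i$ or $x_i\equiv0$. We obtain a piecewise constant optimal control.

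Take any piecewise constant optimal control, and an interval containing no switch and no event. There (C1) gives $h=-\lambda^{*T}\dot x$, and (C2) then gives $\dot h=-\dot\lambda^{*T}\dot x=\alpha^T\dot x$. Both $h$ and $\alpha^Tx$ are continuous and eventually zero, so they are equal.

Averaging around a concave kink would lower the cost, so $h$ is convex. Every kink must be the end of an interval of the control. Conversely, averaging between consecutive kinks leaves $\alpha^Tx$ unchanged. □ Theorem 3.2

## 3.3 The Upper Bound

A *piece* of $\lambda_i^*$ is a maximal closed subinterval of $[0,T_i]$ of positive length on which $\lambda_i^*$ is affine. It has class $k$ if its slope is $-\beta_k$. A *$k$-run* is a maximal union of consecutive pieces of class at most $k$.

If $w$ is a node of class $k$, then $\dot\lambda_w^*\ge-\beta_k$. Therefore:

> **(R)** On a $k$-run of $\lambda_i^*$, the difference $\lambda_i^*-\lambda_w^*$ is nonincreasing. It is strictly decreasing on each piece of class less than $k$.

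**Lemma 3.2.** For each $k$, each $\lambda_i^*$ has at most $Q_k-1$ pieces of class at least $k$, and at most $Q_{k+1}$ $k$-runs.

*Proof.* Use downward induction on $k$. There are at most $Q_{k+1}-1$ pieces of class greater than $k$; for $k=K$ this is trivial. Hence there are at most $Q_{k+1}$ $k$-runs.

By Lemma 3.1(b), each piece of class $k$ contains a zero of $\lambda_i^*-\lambda_w^*$ for some node $w$ of class $k$. Two pieces of class $k$ in the same run are separated by a piece of smaller class. By (R), they cannot use the same $w$. So each run has at most $n_k$ pieces of class $k$.

The total is at most $Q_{k+1}-1+n_kQ_{k+1}=Q_k-1$. □ Lemma 3.2

**Theorem 3.3.** For every $c\in\{1,\dots,K\}$,

$$f^*\le n\,(P_{c-1}+2Q_{c+1}-2). \tag{3.3}$$

In particular, $f^*\le3n\,2^{n/2}$. If $K\ge2$ and $m=\lfloor K/2\rfloor$, then also $f^*\le3n(1+n/m)^m$.

*Proof.* It suffices to count events. Let $t$ be an event, and consider the graphs of $\lambda_1^*,\dots,\lambda_n^*,\lambda_d^*$.

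There is a height $\theta$ at which the graphs through $(t,\theta)$ have two different one-sided slopes. Otherwise every component would be affine near $t$, and equal components would remain equal, so $t$ would not be an event.

If $\theta=0$, then $t=T_i$ for some $i$. This accounts for at most $n$ events.

If $\theta>0$, the two slopes are $-\beta_j$ and $-\beta_k$ with $j<k$. Some $\lambda_i^*$ has a piece of class $j$ passing through $(t,\theta)$. By Lemma 3.1(b) and continuity, some node $w$ of class $k$ has $\lambda_w^*(t)=\theta$. There are two cases.

*Case $j<c$.* The piece lies on one of the $P_{c-1}-1$ constructed lines of class less than $c$. This line is steeper than $\lambda_w^*$ everywhere, so they meet at most once. This case accounts for at most $n(P_{c-1}-1)$ events.

*Case $j\ge c$.* Now $k>c$, and the piece lies in a $k$-run of $\lambda_i^*$. By (R), the zeros of $\lambda_i^*-\lambda_w^*$ in this run form an interval, and $t$ is one of its endpoints. By Lemma 3.2, this case accounts for at most

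$$2n\sum_{k>c}n_kQ_{k+1}=2n(Q_{c+1}-1)$$

events.

Adding the three counts proves (3.3).

For the first special case, take the least $c$ with $n_1+\dots+n_c\ge n/2$. Since $1+n_k\le2^{n_k}$, both products are at most $2^{n/2}$. For the second, take $c=m+1$. Each product then has at most $m$ factors, so it is at most $(1+n/m)^m$ by the arithmetic-geometric mean inequality. □ Theorem 3.3

# Chapter 4. Solution by a Series of Linear Programs

## 4.1 Introduction

Assume rational data. Multiply $(C,a,x_0)$ by one positive integer and $\alpha$ by another so that all data become integers. This changes no switching time. Now $\kappa_0\ge1$ and $\beta_K\ge1$, so (3.2) gives

$$t^*<T:=2\beta_1X_0+1 .$$

In this chapter, *polynomial* means polynomial in the input length and $P$.

The algorithm locates the kinks of $h$. As in [G7], it repeatedly subdivides time and solves a linear program. Theorem 3.1 allows it to retain only $2P$ times after each round. Geometrically graded grids were used for approximation in [G2].

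## 4.2 Theoretical Background

Let $\Delta_s>0$ be the increase of the slope of $h$ at the kink $s$.

**Lemma 4.1.** One can compute an integer $R$ of polynomial length with the following properties: each kink $s$ is a fraction with denominator at most $R$; each $\Delta_s\ge1/R$; and $\sum_s\Delta_s\le R$.

*Proof.* Use the quadratic formulation of [G7, Problem 3.2], with $f=3nP\ge f^*$ intervals. Its variables are the lengths $\tau_j\ge0$ and the amounts sent, $z_j=\tau_ju_j$. It reads

$$\min\ \tfrac12\sum_j\tau_j\,\alpha^T(x^{j-1}+x^j) \tag{4.1}$$

subject to

$$x^0=x_0,\quad x^j=x^{j-1}+a\tau_j+Bz_j\ge0,\quad x^f=0,\quad 0\le z_j\le\tau_jC,\quad \sum_j\tau_j\le T .$$

The feasible set is a polytope, and every minimizer is an optimal solution of Problem 2.1.

Following the usual argument [B5], choose a minimizer in a face of least dimension. It is a stationary point of the objective on the affine hull of that face. It is the only one, since otherwise the objective would be constant along a line of stationary points, and that line would reach a smaller face.

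The minimizer is therefore determined by a rational linear system of polynomial size. Cramer's rule and Hadamard's inequality give an explicit polynomial bound on its length. By Theorem 3.2, this also bounds the lengths of the kinks and slopes of $h=\alpha^Tx$. □ Lemma 4.1

For a finite set $G$ of times, put

$$E(G)=\sum_s\Delta_s\operatorname{dist}(s,G)^2 .$$

**Lemma 4.2.** Every costate $\nu$ satisfies $E(G(\nu))\le4\,(D^*-D(\nu))$.

*Proof.* Let $\mu$ be given by Theorem 3.1 for $\nu$. Form $G$ by adding to $G(\nu)$ one point beyond $t^*$ and $\max G(\nu)$, so far away that $E$ is unchanged.

For consecutive $g<g'$ in $G$, define an affine-in-parts map $\sigma$ of $[g,g']$ onto itself. It has slope 2 on the first and last quarters, and slope 0 on the middle half. Beyond $\max G$ let $\sigma(t)=t$. The map $\bar\sigma(t)=2t-\sigma(t)$ is also nondecreasing. Put

$$\omega(t)=\tfrac12\big[\lambda^*(\sigma(t))+\mu(\bar\sigma(t))\big].$$

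When $t<g'$ and $\bar\sigma(t)=g'$, use the left limit of $\mu$ in this formula. Since $\sigma+\bar\sigma=2t$, each $\omega_i+\alpha_it$ is nondecreasing. Thus $\omega$ is a costate.

On $[g,g')$ the function $\phi(\mu)$ is affine, so composing it with $\bar\sigma$ does not change its integral. For $h$, the error formula of the midpoint rule gives

$$\int_g^{g'}h(\sigma(t))\,dt=\frac12\int_g^{g'}h\,dt+\frac{g'-g}{2}\,h\Big(\frac{g+g'}2\Big)=\int_g^{g'}h\,dt-\frac14\sum_{g<s<g'}\Delta_s\operatorname{dist}(s,G)^2 .$$

By convexity of $\phi$,

$$D^*\ge D(\omega)\ge\tfrac12D^*+\tfrac12D(\mu)+\tfrac18E(G).$$

The lemma follows because $D(\mu)\ge D(\nu)$. □ Lemma 4.2

## 4.3 The Algorithm

Put $\delta=1/(4R^3)$ and $G=\{0\}$. Perform $\lceil2\log_2(T/\delta)\rceil$ rounds of Operations 1–3. Then perform Operation 4 once.

**Operation 1.** Start from $[0,T]$. As long as some interval $I$ satisfies $|I|>\max\{\delta,\operatorname{dist}(I,G)\}$, bisect it. Let $0=t_0<\dots<t_e=T$ be the resulting grid, and put $\tau_j=t_j-t_{j-1}$.

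**Operation 2.** Solve

$$\max\ x_0^Tp^0-\tfrac12\sum_{j=1}^e\tau_j\big[\phi(p^{j-1})+\phi(p^j)\big] \tag{4.2}$$

subject to

$$p^j\ge0,\qquad p^j-p^{j-1}\ge-\tau_j\alpha,\qquad p^e=0 .$$

This becomes a linear program when each positive part in $\phi$ is given its own variable. Let $\nu$ be the costate that interpolates the optimal values $p^j$ linearly and is zero after $T$.

**Operation 3.** Replace $G$ by $G(\nu)$.

**Operation 4.** For each $g\in G$, find the fraction with denominator at most $R$ whose distance from $g$ is less than $1/(2R^2)$, if there is one. Form a grid from 0, $T$ and those fractions that lie between them. Solve (4.1) with the intervals fixed to this grid; it is then a linear program. Average the resulting control between consecutive kinks of $\alpha^Tx$.

**Theorem 4.1 (Convergence Theorem).** For rational data satisfying (1.1), the algorithm returns an optimal solution of Problem 2.1 with exactly $f^*$ intervals. Its running time is polynomial in the input length and $P$. In particular, it runs in polynomial time for every fixed $K$.

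*Proof.* Consider one round. By convexity of $\phi$, $D(\nu)$ is at least the optimal value of (4.2).

The choice $p^j=\lambda^*(t_j)$ is feasible in (4.2). Its value is $D^*$ minus the error of the trapezoidal rule for $h$. A kink $s\in[t_{j-1},t_j]$ contributes

$$\tfrac12\Delta_s(s-t_{j-1})(t_j-s)\le\tfrac18\Delta_s\tau_j^2$$

to this error. Operation 1 ensures that $\tau_j\le\max\{\delta,\operatorname{dist}(s,G)\}$. Hence $D^*-D(\nu)\le(E(G)+\delta^2R)/8$, and Lemma 4.2 yields

$$E(G(\nu))\le\tfrac12\big(E(G)+\delta^2R\big).$$

Initially $E(G)\le RT^2$. After the last round, therefore, $E(G)\le2\delta^2R$. Every kink then satisfies

$$\operatorname{dist}(s,G)^2\le R\,E(G)\le\frac1{8R^4}<\Big(\frac1{2R^2}\Big)^2 .$$

Distinct fractions with denominators at most $R$ differ by at least $1/R^2$. So the fraction sought in Operation 4 is unique when it exists, and continued fractions find it in polynomial time [B2]. The final grid thus contains every kink. By Theorem 3.2, the last linear program gives an optimal solution, and the averaging leaves exactly $f^*$ intervals.

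It remains to bound the time. We always have $|G|\le2P$. At each interval length, a point of $G$ causes at most three bisections. Hence $e=O(P\log(T/\delta))$.

All grid points are multiples of one fixed number $T/2^b$, with $b=\lceil\log_2(T/\delta)\rceil$. The linear programs therefore have polynomial length, independently of the round, and each is solved in polynomial time [B2].

Finally, each of the $P-1$ marks comes from at most $K$ successive intersections of a line with an affine part of $\nu$. So Operation 3 is polynomial too. □ Theorem 4.1

# Chapter 5. Networks that Require Many Switches

## 5.1 Introduction

**Theorem 5.1.** Let $m\ge1$ and $r\ge2$ be integers. There is a single-destination network without inputs, with $n=2m(r+1)-1$ and $K=2m$, in which every piecewise constant optimal control has at least $r^m(r+1)$ switches. Its data are rational and have length polynomial in $n$.

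We first draw the costates. We then choose capacities, controls and initial contents that satisfy (C1) and (C2). Each of the $m$ levels of the construction uses two weightings and turns each falling segment of a zigzag into $r$ smaller ones.

## 5.2 The Costates

**The pattern.** Consider the $2r+1$ *pattern lines*

$$U_i(s)=s+2-4i\quad(0\le i\le r),\qquad W_j(s)=4(r+1)j-s\quad(0\le j<r).$$

The $U_i$ are *rising* and the $W_j$ are *falling*. All have intercepts of absolute value at most $4r^2$. The lines $U_i$ and $W_j$ cross at $s=2(r+1)j+2i-1$, and these $r(r+1)$ times are distinct.

Let $Z$ be the pointwise median of the pattern lines, and put $q=2r+4$.

- On $[qj-1,qj+1]$ we have $U_{j+1}\le W_j\le U_j$.
- On $[q(j-1)+1,qj-1]$ we have $W_{j-1}\le U_j\le W_j$. For $j=0$ and $j=r$, this interval extends to infinity on the side where the falling line is missing.

Counting the lines above and below shows that $Z=W_j$ in the first case and $Z=U_j$ in the second. In particular,

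$$Z(qj+s)=2rj+\operatorname{med}(s-2,\,-s,\,s+2)\qquad(|s|\le3,\ 0\le j<r).$$

Call the $r$ disjoint intervals $[qj-3,qj+3]$ the *windows* of the pattern. Outside them $Z$ has slope 1. All windows and crossing times lie in $[-3,3r^2]$.

**The levels.** Put $\epsilon=1/(4r^2)$ and $\rho_l=4^{1-l}$. For each level $l=1,\dots,m$ we define functions $y_{l,F}(t)$, one for each pattern line $F$, and let $g_l$ be their median. We maintain the following property.

> **(W)** There are $r^l$ disjoint *windows of level $l$*. In a window with centre $\bar t$, the *local time* $s=(t-\bar t)/\epsilon^{l-1}$ ranges over $[-3,3]$, and
> $$g_l(t)=g_l(\bar t)+\rho_l\epsilon^{l-1}\operatorname{med}(s-2,\,-s,\,s+2).$$
> Outside these windows, the slopes of $g_l$ lie in $[\rho_l,1]$.

At level 1 put $y_{1,F}(t)=F(t-4)$. Then (W) holds, with the windows of the pattern shifted by 4.

Given level $l$, put $\tilde F(s)=(\epsilon/4)F(s/\epsilon)$. This line has slope $\pm1/4$, and $|\tilde F(0)|\le1/4$. Outside the windows of level $l$, let $y_{l+1,F}=g_l$. Inside each of them, let

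$$y_{l+1,F}(t)=g_l(\bar t)+\rho_l\epsilon^{l-1}\operatorname{med}(s-2,\,\tilde F(s),\,s+2). \tag{5.1}$$

The line $\tilde F$ meets $s+2$, $-s$ and $s-2$ at local times $s^-$, $s^0$ and $s^+$ respectively, where

$$-3\le s^-\le-\tfrac75,\qquad |s^0|\le\tfrac13,\qquad \tfrac75\le s^+\le3 .$$

Thus $y_{l+1,F}$ is continuous. It lies below $g_l$ on $(s^-,s^0)$ and above $g_l$ on $(s^0,s^+)$. On these two intervals its slope is $\rho_{l+1}$ if $F$ is rising, and $-\rho_{l+1}$ if $F$ is falling. Elsewhere it equals $g_l$ and has slope at least $\rho_l$.

Medians commute with nondecreasing maps, so $g_{l+1}$ is given by (5.1) with $Z$ in place of $F$. The scaled windows and crossing times of the pattern lie in $|s|\le3/4$, where the median in (5.1) equals $\tilde F(s)$. Take these scaled windows as the windows of level $l+1$. Then (W) holds at level $l+1$, and all crossings of the pattern are preserved.

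**The nodes.** Create a *line node* for each $y_{l,F}$. Its weighting is $2-\rho_l$ if $F$ is rising, and $2+\rho_l$ if $F$ is falling. For each $l<m$, create a *median node* for $g_l$, with weighting $3=2+\rho_1$. This gives the stated values of $n$ and $K$.

To the node with function $y$ assign

$$\lambda(t)=(20r^2+y(t)-2t)^+ .$$

All slopes of $y$ lie in $[-1,1]$. By the slopes found above, these functions form a costate. Since $|y(0)|\le4r^2+4$, every component is positive on $[0,3r^2+4]$, which contains all windows and crossing times.

## 5.3 The Network and its Optimal Control

*Proof of Theorem 5.1.* Call a function of time *$l$-local* if it vanishes outside the windows of level $l$ and is the same function of local time in each of them. Being 0-local is no condition. An $l$-local function is also $(l-1)$-local.

First add a link of capacity 1 from each falling line node of level $m$ to each rising line node of level $m$. Saturate it when its tail has the larger costate, and leave it idle otherwise. These *test links* have $(m-1)$-local flows.

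Now treat the nodes in the following order: the line nodes of level $m$, the median node of level $m-1$, the line nodes of level $m-1$, and so on.

When a node's turn comes, let $e(t)$ be its net inflow on the links already built. This is a step function; let $M\ge1$ be the least integer with $|e|\le M$. We maintain that $e$ is $(l-1)$-local for a line node of level $l$, and $l$-local for a median node of level $l$. Only line nodes of level 1 will have initial contents.

**(i) A line node of level $l\ge2$.** Put $\tau^-=s^0-s^-$ and $\tau^+=s^+-s^0$; both lie in $(1,4)$. Let $\bar e$ be the mean of $e$ over $(s^-,s^+)$. It is the same in all windows of level $l-1$.

Add a link from the median node of level $l-1$, of capacity $C^-$, and a link back to it, of capacity $C^+$, where

$$C^-=3M\tau^+-\bar e,\qquad C^+=3M\tau^-+\bar e .$$

Both capacities exceed $M$. On $(s^-,s^0)$ saturate the incoming link only, and on $(s^0,s^+)$ saturate the outgoing link only. At all other times the two costates are equal, and we use these links to cancel $e$.

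The contents of the node rise on $(s^-,s^0)$ and fall on $(s^0,s^+)$. They return to zero because

$$C^-\tau^--C^+\tau^++\bar e(\tau^-+\tau^+)=0 .$$

So the contents are nonnegative, and they are positive only where the costate falls at the rate of the node's weighting. Conditions (C1) and (C2) hold, and the new flows are $(l-1)$-local.

**(ii) The median node of level $l$.** Join it to each line node of level $l$ by links of capacity $M$ in both directions. At a given time, let $b_+$, $b_-$ and $b_0$ count those line nodes whose costates are respectively above, below and equal to its own. The median property gives $|b_+-b_-|\le b_0-1$.

On links between unequal costates, use the flows required by (C1). The resulting surplus $e+M(b_+-b_-)$ has absolute value at most $Mb_0$. Send an equal share to each of the $b_0$ tied nodes, or draw an equal share from each if the surplus is negative.

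The median node stays empty, and the new flows are $(l-1)$-local.

**(iii) A line node $i$ of level 1.** Let $\hat T_i$ be the time at which its costate reaches zero. Add a link to $d$ of capacity $2M$, saturate it on $[0,\hat T_i)$, and put

$$x_i(0)=\int_0^{\hat T_i}(2M-e)\,dt .$$

The contents decrease to zero at $\hat T_i$.

After $\hat T_i$ we have $e\ge0$. For $m=1$ this follows from the rule for the test links. For $m>1$, all windows have passed, so the median node of level 1 exchanges nothing with level 2. If its costate is positive, it sends $M$ to $i$. If its costate is zero, then $b_-=0$ and its surplus is nonnegative.

Hence after $\hat T_i$ we can forward $e$ to $d$ and keep node $i$ empty. Again (C1) and (C2) hold.

**Counting switches.** Every node can reach $d$, so (1.1) holds. We have built a feasible solution and a costate with $J=D(\lambda)$. By Proposition 2.1, both are optimal, and every optimal control satisfies (C1) with this $\lambda$.

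In each window of level $m-1$, or once in all if $m=1$, there are $r(r+1)$ distinct times at which the costates at the ends of some test link cross. At each of them the flow on that link must change between 0 and 1. The constructed state is nonzero at these times, so by Theorem 3.2 they precede the final time of every piecewise constant optimal control. This gives $r^{m-1}\cdot r(r+1)$ switches.

**Length of the data.** Every breakpoint above is the intersection of two lines whose slopes belong to $\{0,-2\pm\rho_1,\dots,-2\pm\rho_m\}$ and whose intercepts are integer multiples of $(\epsilon/4)^m$. So all breakpoints have a common denominator of polynomial length.

Each of the $n$ node steps multiplies the largest capacity by $O(r)$. It multiplies a common denominator of the flows by an integer of polynomial length, arising from the mean $\bar e$, the lengths $\tau^\pm$, or the divisions by $b_0\le2r+1$. Hence the capacities and initial contents have polynomial length. □ Theorem 5.1

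**Conclusion 5.1.** For fixed $K$, the largest value of $f^*$ over networks with $n$ storage nodes and $K$ distinct weightings is $\Theta(n^{\lfloor K/2\rfloor+1})$. With $K$ unrestricted, it is $2^{\Theta(n)}$.

*Proof.* The upper bounds are Theorem 3.3.

For $K=1$, take $n$ nodes linked only to $d$ that empty at different times. For $K\ge2$, use Theorem 5.1 with $m=\lfloor K/2\rfloor$ and $r=\lfloor n/(2m)\rfloor-1$. Then add empty nodes, linked only to $d$, to reach the required $n$ and $K$. For the last statement take $r=2$ and $m=\lfloor n/6\rfloor$. □ Conclusion 5.1

# Chapter 6. Conclusions

## 6.1 Discussion

With one destination, priorities destroy optimality at every instant, but the problem remains exactly solvable in polynomial time as long as the number of priority levels is bounded. Every two further levels raise the exponent of the worst-case number of switches by one.

Some dependence on $K$ in the exponent of Theorem 4.1 is unavoidable. By Theorem 5.1, any algorithm that lists the intervals of an optimal control needs time $\Omega(n^{\lfloor K/2\rfloor+1})$ on instances of polynomial length.

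For $K=1$, the maximum flow methods of [G1, G3] remain faster than ours.

## 6.2 Suggestions for Further Work

(a) Our algorithm is not strongly polynomial. A strongly polynomial method for fixed $K\ge2$ would be of interest.

(b) We have not treated several destinations. In that case the submodularity used in Lemma 2.1 is no longer available.

(c) With finite buffers, a costate may fall faster than its node's weighting, and the single-crossing argument of Section 3.1 does not apply.

# References

**1. Dynamic Routing**

[G1] Fleischer, L., "Faster Algorithms for the Quickest Transshipment Problem," SIAM J. Optim., 12 (2001), 18–35.

[G2] Fleischer, L., and Sethuraman, J., "Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions," Math. Oper. Res., 30 (2005), 916–938.

[G3] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic," Networks, 14 (1984), 457–487.

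[G4] Moss, F.H., and Segall, A., "An Optimal Control Approach to Dynamic Routing in Networks," IEEE Trans. Automat. Control, 27 (1982), 329–339.

[G5] Ogier, R.G., "Minimum-Delay Routing in Continuous-Time Dynamic Networks with Piecewise-Constant Capacities," Networks, 18 (1988), 303–318.

[G6] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks," IEEE Trans. Comm., 25 (1977), 85–95.

[G7] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem," Report LIDS-R-992, M.I.T., May 1980.

**2. Continuous Linear Programming**

[A1] Luo, X., and Bertsimas, D., "A New Algorithm for State-Constrained Separated Continuous Linear Programs," SIAM J. Control Optim., 37 (1998), 177–210.

[A2] Pullan, M.C., "Forms of Optimal Solutions for Separated Continuous Linear Programs," SIAM J. Control Optim., 33 (1995), 1952–1977.

[A3] Pullan, M.C., "A Duality Theory for Separated Continuous Linear Programs," SIAM J. Control Optim., 34 (1996), 931–965.

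[A4] Weiss, G., "A Simplex Based Algorithm to Solve Separated Continuous Linear Programs," Math. Programming, 115 (2008), 151–198.

**3. General Optimization**

[B1] Fan, K., "Minimax Theorems," Proc. Nat. Acad. Sci. USA, 39 (1953), 42–47.

[B2] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[B3] Hochbaum, D.S., "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems," J. ACM, 48 (2001), 686–701.

[B4] Topkis, D.M., "Minimizing a Submodular Function on a Lattice," Operations Research, 26 (1978), 305–321.

[B5] Vavasis, S.A., "Quadratic Programming is in NP," Inform. Process. Lett., 36 (1990), 73–77.
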